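# Solving Linear Prediction Problems for All Convex Losses at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent solves a linear prediction problem to accuracy $\epsilon$ in $O(\epsilon^{-2})$ steps, for any one convex Lipschitz loss. We study the cost of learning a single predictive distribution that serves all such losses, known as an omnipredictor. For binary outputs this cost is known to be polynomial. For real outputs, and losses that are convex and Lipschitz in each argument, we show that it is $\exp(\epsilon^{-1/3+o(1)})$. The upper bound lowers the best earlier exponent from $2/3$ to $1/3$. The matching lower bound is unconditional for statistical query algorithms, and holds for all algorithms if learning parity with noise takes nearly exponential time. It applies already to piecewise linear functions of the residual. Since polynomially many examples suffice, the obstacle is computational.

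## 1. Introduction

Suppose that a pair $(X,Y)$ is drawn from an unknown distribution, where $X$ lies in the unit ball of $\mathbb R^n$ and $Y\in[-1,1]$. Given a loss function $\phi$, the risk of a predictor $p(\cdot)$ is $E\,\phi(p(X),Y)$. Its excess risk over linear prediction is
$$E\,\phi(p(X),Y)-\min_{\|w\|\le1}E\,\phi(w^TX,Y).\tag{1}$$

Zhang (2004) gave one analysis of stochastic gradient descent (SGD) that covers the usual convex losses for classification and regression. If $\phi$ is convex and 1-Lipschitz in $p$, his Theorem 5.2 bounds the expected excess risk after $T$ steps by $1/\sqrt T$. The algorithm and the bound are the same for every such loss, but each loss needs its own run.

We ask whether the loss can be chosen after training. The learner outputs a distribution $\mu(x)$ for the unknown output. A user with loss $\phi$ then acts as though $\mu(x)$ were correct. We want (1) to be at most $\epsilon$ for every user.

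Gopalan, Kalai et al. (2022) named such a forecaster an omnipredictor. For binary outputs, their construction takes polynomial time when the competitors are linear. Optimal sample sizes for binary omniprediction are studied by Okoroafor et al. (2025) and Noarov and Roth (2026). The multiclass method of Hu et al. (2026) is exponential in the number of classes. For losses that need not be convex, even the sample size must be exponential in that number (arXiv:2612.32399).

For real outputs, discretizing $Y$ leads to time $\exp(\tilde O(\epsilon^{-1}))$. Gopalan, Okoroafor et al. (2024) reduced this to $\exp(\tilde O(\epsilon^{-2/3}))$, given a suitable weak learner, for losses that are convex and Lipschitz in $y$. They do not require convexity in $p$. Lu et al. (2025) obtained polynomial sample sizes. On the negative side, Gopalan, Hu and Rothblum (2024) showed that decision calibration, an ingredient of omniprediction algorithms, is hard to test. This does not show that omnipredictors are hard to find, because a learner may choose its forecasts and need not certify them.

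We determine the computational cost for losses that are convex and Lipschitz in each argument. Theorem 4.2 gives an algorithm with running time
$$n\cdot\exp\big(O(\epsilon^{-1/3}\ln^3(1/\epsilon))\big).$$
Theorem 5.1 shows that any algorithm can be used to solve parity with noise in dimension $\epsilon^{-1/3}/\ln(1/\epsilon)$. Under the hardness assumption stated in Section 5, a computational budget of $nT$ therefore buys excess risk $T^{-1/2}$ for one loss, but only $(\ln T)^{-3+o(1)}$ for all losses together.

Throughout, $\epsilon$ is smaller than an absolute constant. The constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $\epsilon\to0$.

## 2. Assumptions on Losses and Decisions

**Assumption 2.1** *The loss $\phi:[-1,1]^2\to\mathbb R$ is convex and 1-Lipschitz in each argument when the other is held fixed.*

We subtract a constant so that $\phi(0,0)=0$, which gives $|\phi|\le2$. We write $\phi_1'(p,y)\in[-1,1]$ for a subgradient in $p$. There are two main families of examples.

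- Residual losses: $\phi(p,y)=\ell(p-y)$, with $\ell$ convex and 1-Lipschitz. Up to scaling, these include the least squares, Huber, absolute and quantile losses.
- Margin losses: $\phi(p,y)=\ell(py)$, with $\ell$ convex and 1-Lipschitz. Up to scaling, these include the logistic loss, the hinge loss and its smoothed versions.

In particular, all seven losses listed by Zhang (2004) qualify after division by 4.

A *forecaster* is a possibly randomized map from $x$ to a finitely supported probability distribution $\mu(x)$ on $[-1,1]$. The loss that a forecast $\mu$ anticipates for the decision $p$ is
$$f_\mu(p)=\int\phi(p,y)\,d\mu(y).$$
A decision $p\in[-1,1]$ is *$\epsilon$-Bayes* if $f_\mu(p)\le\min f_\mu+\epsilon$.

**Definition 2.1** *A forecaster is an $\epsilon$-omnipredictor for a class of losses if, for each loss in the class, some rule that always takes an $\epsilon$-Bayes decision has excess risk (1) at most $\epsilon$.*

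Some restriction on decisions is necessary. Otherwise the learner could encode $x$ and the training set in the digits of $\mu(x)$, and leave the user to run SGD.

Our lower bound allows the rule to be randomized and to depend on $x$ and on the data distribution. It covers exact Bayes decisions in particular. Our upper bound uses one fixed rule. Let $\tau=\epsilon/16$, and define
$$\pi_\mu(p)=\frac{e^{-f_\mu(p)/\tau}}{\int_{-1}^1e^{-f_\mu(q)/\tau}dq},\qquad \hat p_\phi(\mu)=\int_{-1}^1p\,\pi_\mu(p)\,dp.\tag{2}$$
Since $f_\mu'\pi_\mu=-\tau\pi_\mu'$, integration by parts gives, for every $u\in[-1,1]$,
$$\int f_\mu'(p)(p-u)\pi_\mu(p)\,dp=\tau-\tau(1-u)\pi_\mu(1)-\tau(1+u)\pi_\mu(-1)\le\tau.\tag{3}$$
By convexity, $f_\mu(\hat p_\phi(\mu))\le f_\mu(u)+\tau$, so the rule is $\epsilon$-Bayes. This is a familiar property of Gibbs distributions (Kalai & Vempala, 2006). Smoothed decisions have also been used in decision calibration (Zhao et al., 2021).

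## 3. A Gradient Method for Forecasts

In this section and the next, we round $Y$ to an equally spaced grid $\mathcal Y$. The grid contains $\pm1$, has spacing at most $\tau$, and has $m=O(1/\tau)$ points. Rounding changes (1) by at most $\tau$. A forecast is now a point of the simplex in $\mathbb R^m$. Let $e_y$ be the vertex for $y$, and let $\Pi$ be Euclidean projection onto the simplex.

A *test* is a map $c$ from the simplex to $[-1,1]^m$. With $\tilde x=(1,x)/\sqrt2$, the error of a forecaster on the test $c$ is the vector
$$G_c=E\big[\langle e_Y-\mu(X),\,c(\mu(X))\rangle\,\tilde X\big].$$
The next algorithm makes these errors small for a finite set $\mathcal C$ of tests. It is the usual multicalibration iteration (Hébert-Johnson et al., 2018; Gopalan, Kim et al., 2022). Our contribution to the upper bound is the choice of $\mathcal C$.

**Algorithm 3.1** *(tests $\mathcal C$, tolerance $\alpha\in(0,1)$, batch size $b$)*

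> Let $\mu(x)$ be uniform for every $x$.
>
> Repeat at most $\lceil m/\alpha^2\rceil$ times:
>
> 1. On $b$ fresh examples, compute the empirical version $\hat G_c$ of each $G_c$.
> 2. Choose $c\in\mathcal C$ with the largest $\|\hat G_c\|$. If $\|\hat G_c\|\le3\alpha$, stop.
> 3. Replace $\mu(x)$ by $\Pi\big(\mu(x)+m^{-1}(\hat G_c^T\tilde x)\,c(\mu(x))\big)$.

The forecaster is stored as its list of updates, and is evaluated by replaying them.

**Lemma 3.1** *For a suitable $b=O(\alpha^{-2}\ln(m|\mathcal C|/\alpha))$, with probability at least $0.99$ the output satisfies $\|G_c\|\le4\alpha$ for all $c\in\mathcal C$.*

*Proof.* Each $\hat G_c$ averages $b$ independent vectors of norm at most 2. Thus $E\|\hat G_c-G_c\|\le2/\sqrt b$. By McDiarmid's inequality, the norm exceeds $2/\sqrt b+s$ with probability at most $e^{-bs^2/8}$. A union bound gives $\|\hat G_c-G_c\|\le\alpha$ for all tests and rounds, with probability at least $0.99$.

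Let $P=E\|e_Y-\mu(X)\|^2$, which is initially at most 1. Projection does not increase the distance to $e_Y$, and $\|c(\mu)\|^2\le m$. An update therefore satisfies
$$P_{\rm new}-P\le\frac{\|\hat G_c\|^2-2G_c^T\hat G_c}{m}=\frac{\|\hat G_c-G_c\|^2-\|G_c\|^2}{m}\le-\frac{3\alpha^2}{m}.$$
Since $P\ge0$, the algorithm stops in step 2, and the claim follows. □

## 4. Convergence Analysis

### 4.1. Excess Risk and Sample Size

For a given loss, define two tests by
$$U_y(\mu)=\int p\,\phi_1'(p,y)\pi_\mu(p)\,dp,\qquad V_y(\mu)=\int\phi_1'(p,y)\pi_\mu(p)\,dp.$$
Convexity in $p$ gives $\phi(\hat p_\phi(\mu),y)-\phi(u,y)\le U_y(\mu)-uV_y(\mu)$. Inequality (3) says that $\langle\mu,U(\mu)-uV(\mu)\rangle\le\tau$. Take $u=w^TX$ and write $\mu$ for $\mu(X)$. Then
$$E\,\phi(\hat p_\phi(\mu),Y)-E\,\phi(w^TX,Y)\le\tau+E\big\langle e_Y-\mu,\;U(\mu)-(w^TX)V(\mu)\big\rangle.\tag{4}$$
The last term is at most $\sqrt2(\|G_U\|+\|G_V\|)$.

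A first consequence is that few examples are needed. Results of this kind appear in Lu et al. (2025). We include a crude version for comparison with the lower bound.

**Theorem 4.1** *If running time is unrestricted, $O(\epsilon^{-9})$ examples suffice to learn an $O(\epsilon)$-omnipredictor for all losses satisfying Assumption 2.1.*

*Proof.* These losses are bounded Lipschitz functions of two variables. They have a $\tau^2$-net in the uniform norm of size $\exp(O(\tau^{-4}))$. Run Algorithm 3.1 with $\alpha=\tau$ and the tests $U,V$ of all losses in the net. By (4), each of these losses has excess risk $O(\tau)$. Changing a loss by $\tau^2$ changes $\pi_\mu$ by a factor between $e^{-2\tau}$ and $e^{2\tau}$. It therefore changes the decision, and the excess risk, by $O(\tau)$. □

The difficulty is the number of tests. We will approximate all of them within the span of a much smaller set. This takes two steps, one using convexity in $p$ and the other convexity in $y$.

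### 4.2. Decisions from a Few Noisy Evaluations

Put $\Lambda=\ln(1/\tau)$ and $\sigma=\tau/\Lambda^2$. The density $\pi_\mu$ depends on every value of $f_\mu$, but it can be sampled from a few noisy values. The procedure adapts rejection sampling for log-concave densities (Devroye, 1984; Chewi et al., 2022).

**Lemma 4.1** *There is a randomized procedure with the following property. Let $f$ be any convex 1-Lipschitz function on $[-1,1]$. The procedure makes $L=O(\Lambda)$ adaptive queries $p\in[-1,1]$, each answered by $f(p)$ plus independent $N(0,\sigma^2)$ noise. Its output is within total variation distance $\tau$ of the density proportional to $e^{-f/\tau}$.*

*Proof.* Let $K=\lceil3\Lambda\rceil$ and $\zeta=\tau/(4K)$. Since $\zeta/\sigma\ge\Lambda/16$, all $L$ noise terms have magnitude at most $\zeta$, except with probability $o(\tau)$. We condition on this event. The noise terms remain independent and identically distributed.

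*Locating the minimum.* Perform $K$ rounds of ternary search. In each round, query the two trisection points of the current interval, and discard the outer third next to the larger answer.

Suppose the points are $p_1<p_2$ and the right third is discarded. Then $f(p_1)\le f(p_2)+2\zeta$, so convexity gives $f\ge f(p_2)-2\zeta$ on the discarded part. The other case is symmetric. The minimum over the current interval thus rises by at most $2\zeta$ per round.

The final interval has length at most $\tau$, so its midpoint $p_0$ satisfies $f(p_0)\le\min f+2\tau$. Define
$$v(p)=\frac{f(p)-f(p_0)}{\tau}\ge-2.$$
Query $p_0$ once. Subtracting this answer from any later answer, and dividing by $\tau$, gives an estimate $\hat v(p)$ within $1/2$ of $v(p)$.

*Finding the width.* Query all points $p_0\pm2^j\tau$, $j\ge0$, that lie in $[-1,1]$. Let $r$ be the largest radius $2^j\tau$ at which some queried point has $\hat v\le2$. The radius $\tau$ qualifies because $f$ is 1-Lipschitz. (Outside the conditioning event, take $r=\tau$ if no radius qualifies.)

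By convexity, $v\le3$ on an interval of length $r$. If $|p-p_0|\ge2r$, the point at distance $2r$ on the same side was queried and has $v>1$. Hence $v(p)\ge|p-p_0|/(2r)$ for such $p$. Together with $v\ge-2$, this shows that
$$v(p)\ge\frac{|p-p_0|}{2r}-3\qquad\text{for all }p\in[-1,1].\tag{5}$$

*Rejection sampling.* Propose $p\in[-1,1]$ with density proportional to $e^{-|p-p_0|/(2r)}$. Query it, and accept with probability
$$\min\Big\{1,\ \exp\Big(\frac{|p-p_0|}{2r}-\hat v(p)-4\Big)\Big\}.$$
By (5), the exponent is negative. The new noise term is independent of $p$, so an accepted point has density exactly proportional to $e^{-v}$.

The normalizing constant of the proposal is at most $4r$. Each trial therefore accepts with probability at least $e^{-8}/4$. After $O(\Lambda)$ trials, the probability of no acceptance is at most $\tau/2$. Return the first accepted point, or 0 if there is none. Add unused queries so that their total number is fixed. □

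### 4.3. A Small Set of Tests

**Lemma 4.2** *There is an explicit set $\mathcal A$ of functions from the simplex to $[-1,1]$, and a number $W$, with*
$$|\mathcal A|,\ W\le\exp\big(O(\tau^{-1/3}\Lambda^{7/3})\big),$$
*such that the following holds. For every loss satisfying Assumption 2.1 and every measurable $\psi:[-1,1]\to[-1,1]$, there are real coefficients $\beta_a$ with $\sum_a|\beta_a|\le W$ and*
$$\sup_\mu\Big|\int\psi(p)\pi_\mu(p)\,dp-\sum_{a\in\mathcal A}\beta_a\,a(\mu)\Big|\le3\tau.$$

*Proof.* *Step 1: a Fourier representation.* Apply Lemma 4.1 to $f_\mu$. The expectation of $\psi$ at the output is within $2\tau$ of $\int\psi\,\pi_\mu$.

Fix the internal randomness of the procedure. The $j$th query $p_j$ is then a function of the earlier answers $s_1,\dots,s_{j-1}$, and the output is a function $\mathrm{out}(s)$ of all the answers. None of these functions depends on $\mu$. The expectation of $\psi$ is
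$$\int_{\mathbb R^L}\psi(\mathrm{out}(s))\prod_{j=1}^L\frac{e^{-(f_\mu(p_j)-s_j)^2/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma}\,ds.$$
Since $|f_\mu|\le2$, restricting the integral to $[-3,3]^L$ changes it by $o(\tau)$. For independent $\omega_j\sim N(0,\sigma^{-2})$, the product equals
$$(\sqrt{2\pi}\,\sigma)^{-L}\,E_\omega\Big[e^{-i\sum_j\omega_js_j}\,e^{i\langle\mu,g\rangle}\Big],\qquad g(y)=\sum_{j=1}^L\omega_j\phi(p_j,y).\tag{6}$$

Now average over the internal randomness. We have written the expectation, up to $o(\tau)$, as an integral of $e^{i\langle\mu,g\rangle}$ against a complex measure. This measure does not depend on $\mu$, and its total variation is at most $M=(6/\sigma)^L=e^{O(\Lambda^2)}$.

Discard the part where some $|\omega_j|>C\Lambda/\sigma$. This costs at most $2LMe^{-C^2\Lambda^2/2}$, which is $o(\tau)$ for a large constant $C$. Every remaining $g$ has
$$\sum_j|\omega_j|\le B:=CL\Lambda/\sigma=O(\Lambda^4/\tau).$$

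*Step 2: a coarse approximation of $g$.* Let $k=\lceil B^{1/3}\rceil$. Let $\mathcal H$ consist of the piecewise linear functions on $[-1,1]$ with at most $4k$ knots, all in $\mathcal Y$, whose values at the knots are integers of magnitude at most $2B+1$. Then $|\mathcal H|\le e^{O(k\Lambda)}$. We claim that for every remaining $g$, some $h\in\mathcal H$ satisfies
$$\max_{y\in\mathcal Y}|g(y)-h(y)|\le5k.\tag{7}$$

We have $|g|\le2B$. Each $\phi(p_j,\cdot)$ is convex and 1-Lipschitz, so $g'$ has total variation at most $2B$. Take $k+1$ equally spaced points, together with $k-1$ quantiles of the measure $|g''|$. Each open interval between consecutive points has length at most $2/k$, and $g'$ varies on it by at most $2B/k$.

Replace each of these points that is not in $\mathcal Y$ by its two neighbors in $\mathcal Y$. This gives at most $4k$ knots. Interpolate $g$ linearly at the knots. An open interval between consecutive knots either contains no grid point or lies inside one of the original intervals. The error on $\mathcal Y$ is therefore at most $4B/k^2\le4k$. Rounding the values at the knots proves (7).

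*Step 3: expanding the remainder.* By (7), $|\langle\mu,g-h\rangle|\le5k$. Taylor's theorem gives
$$\Big|e^{i\langle\mu,g\rangle}-e^{i\langle\mu,h\rangle}\sum_{j<30k}\frac{(i\langle\mu,g-h\rangle)^j}{j!}\Big|\le\frac{(5k)^{30k}}{(30k)!}\le2^{-30k}.$$
Since $k\ge\tau^{-1/3}$, we have $M2^{-30k}=o(\tau)$. The sum is a polynomial in the coordinates of $\mu$. The absolute values of its coefficients add up to at most $e(5km)^{30k}$.

Let $\mathcal A$ contain all products of $\cos\langle\mu,h\rangle$ or $\sin\langle\mu,h\rangle$, for $h\in\mathcal H$, with a monomial in $\mu$ of degree below $30k$. Substitute the expansion into the integral of Step 1 and take real parts. The total error is $2\tau+o(\tau)$. Both $|\mathcal A|$ and the sum of the absolute coefficients are at most $e^{O(k\Lambda)}$, and $k\Lambda=O(\tau^{-1/3}\Lambda^{7/3})$. □

The exponent comes from balancing two costs. Listing the coarse approximations costs about $e^k$. Expanding the remainder needs degree about $1/(\epsilon k^2)$. The two costs agree at $k=\epsilon^{-1/3}$.

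**Theorem 4.2** *There is a one-pass algorithm that, with probability at least $0.99$, outputs a deterministic $\epsilon$-omnipredictor for all losses satisfying Assumption 2.1, under the decision rule (2). Training and evaluation take*
$$n\cdot\exp\big(O(\epsilon^{-1/3}\ln^3(1/\epsilon))\big)$$
*arithmetic operations.*

*Proof.* Run Algorithm 3.1 with the tests $\mu\mapsto a(\mu)e_y$, for $a\in\mathcal A$ and $y\in\mathcal Y$, and with $\alpha=\tau/(12mW)$. Its cost is $n$ times a polynomial in $m$, $|\mathcal A|$ and $1/\alpha$.

Fix a loss and a vector $w$ with $\|w\|\le1$. Lemma 4.2 applies to each $U_y$ and each $V_y$. Since $\|e_Y-\mu\|_1\le2$, replacing them by their approximations changes the right side of (4) by at most $12\tau$. By Lemma 3.1, the resulting expectation is at most $2mW\cdot\sqrt2\cdot4\alpha\le\tau$. Adding the first term of (4) and the cost of rounding $Y$, the excess risk is at most $15\tau\le\epsilon$. □

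High numerical precision is not needed. An error of $o(\alpha^2/m)$ in each estimate and update does not affect the decrease of $P$ in Lemma 3.1, apart from its constant.

## 5. A Matching Lower Bound

In the problem of *parity with noise*, one receives independent pairs $(z,z_0)$, with $z$ uniform on $\{0,1\}^d$. The task is to distinguish two cases.

- Null case: $z_0$ is an independent fair bit.
- Planted case: for a hidden, uniformly random set $S\subseteq\{1,\dots,d\}$, the bit $z_0$ equals $\sum_{j\in S}z_j \bmod 2$, flipped with probability $1/4$.

The algorithm of Blum et al. (2003) takes time $2^{O(d/\ln d)}$. A common cryptographic assumption is that time $2^{d^{1-o(1)}}$ is necessary.

A *statistical query* algorithm (Kearns, 1998) sees the distribution only through expectations of functions $q(X,Y)\in[-1,1]$. Each expectation is returned with an arbitrary error within a given tolerance.

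**Theorem 5.1** *Let $d=\lfloor\epsilon^{-1/3}/\ln(1/\epsilon)\rfloor$. Suppose that, for every distribution with $n=d+1$, a learner outputs an $\epsilon$-omnipredictor for the piecewise linear residual losses with probability at least $2/3$.*

*(a) If training and evaluation take time at most $T$, then parity with noise in dimension $d$ can be distinguished with advantage $1/4$ in time $T\cdot\mathrm{poly}(1/\epsilon)$.*

*(b) If the learner uses statistical queries of tolerance $2^{-d/3}$, it needs at least $2^{d/3}/10$ queries.*

The proof has two parts. In the null case, the quantile losses force the forecast to be close to the true conditional distribution. In the planted case, such a forecast makes the user of another loss threshold the sum $\sum_{j\in S}z_j$, and this decision is harmful. The second part uses the correlation between thresholds and parities, which Kalai et al. (2008) used to relate agnostic learning of halfspaces to parity with noise.

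### 5.1. The Distributions

Put $\Delta=1/(4(d+1))$ and $\gamma=1/(2d)$. Given $(z,z_0)$, draw an independent index $J$ with $P(J=0)=1/2$ and $P(J=j)=\gamma$ for $1\le j\le d$. Set
$$X=\tfrac12(1,z/d),\qquad Y=\Delta(J+1-z_J).$$
Call the resulting distribution $D_0$ in the null case and $D_S$ in the planted case.

Let $I_j=[j\Delta,(j+1)\Delta)$ for $0\le j\le d$, and let $\theta_j=\frac12+(j-1)\gamma$ for $1\le j\le d+1$. Under $D_0$, the conditional distribution function $F_z$ of $Y$ is 0 to the left of $I_0$ and 1 to the right of $I_d$. In between,
$$F_z=\tfrac14\ \text{ on }I_0,\qquad F_z=\theta_j+\gamma z_j\ \text{ on }I_j\quad(1\le j\le d).\tag{8}$$
Write $N=\sum_{j\in S}z_j$ and $\chi=(-1)^N$. Under $D_S$, only the value on $I_0$ changes. It becomes $\frac14-\frac\chi8$.

Let $F_\mu$ be the distribution function of the forecast $\mu(X)$. Define
$$\delta_j=\int_{I_j}|F_\mu(u)-F_z(u)|\,du,\qquad \mathrm{err}(\mu)=\max_{0\le j\le d}E\,\delta_j.$$
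The expectation is over $z$ and the randomness of the forecaster. Thus $\mathrm{err}(\mu)$ depends on the forecaster alone. Let $\lambda=24\epsilon\ln(1/\epsilon)$.

### 5.2. Quantile Losses Determine the Forecast

**Lemma 5.1** *Every $\epsilon$-omnipredictor under $D_0$ has $\mathrm{err}(\mu)\le\lambda$.*

*Proof.* For $\theta\in[0,1]$, consider the quantile loss $\rho_\theta(p-y)$, where $\rho_\theta(r)=\max(r,0)-\theta r$. Under a distribution function $F$, its expectation has slope $F(p)-\theta$.

By (8), a minimizer of the conditional risk is

- $0$, if $\theta\le1/4$;
- $\Delta$, if $1/4\le\theta\le1/2$;
- $\Delta(j+1-z_j)$, if $\theta_j\le\theta\le\theta_{j+1}$.

Each of these is $w^TX$ for a vector $w$ with at most two nonzero entries, both of magnitude at most $1/2$. So a linear predictor minimizes the conditional risk at every $z$. Let $p_\theta$ be the decision supplied by Definition 2.1, and let $R_\theta\ge0$ be its conditional excess risk. It follows that $ER_\theta\le\epsilon$.

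Fix $j$ and $s>0$, and let $v$ be the value of $F_z$ on $I_j$. The subset of $I_j$ where $F_\mu>v+2s$ is an interval ending at $u=(j+1)\Delta$. Suppose it has length $a>0$, and take $\theta=v+s\le1$.

The true conditional risk has slope at most $-s$ to the left of $u$. If $p_\theta\le u-a/2$, this gives $R_\theta\ge sa/2$. The anticipated loss has slope at least $s$ to the right of $u-a$. If $p_\theta>u-a/2$, this gives $sa/2\le\epsilon$, since $p_\theta$ is $\epsilon$-Bayes. In both cases,
$$a\le2(R_{v+s}+\epsilon)/s.$$
The value $v$ has at most two possibilities, so $Ea\le6\epsilon/s$.

The symmetric argument, with $\theta=v-s$, gives the same bound for the subset where $F_\mu<v-2s$. Thus the subset of $I_j$ where $|F_\mu-F_z|>r$ has expected length at most $24\epsilon/r$. Consequently,
$$E\delta_j\le\int_0^1\min(1,24\epsilon/r)\,dr\le\lambda.\qquad\square$$

### 5.3. A Loss That Exposes the Parity

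**Lemma 5.2** *If $|S|\ge2$, every $\epsilon$-omnipredictor under $D_S$ has $\mathrm{err}(\mu)>2\lambda$.*

*Proof.* Suppose that $\mathrm{err}(\mu)\le2\lambda$. For each of the $d$ offsets $t\in\{2l-\frac12:1\le l\le d\}$, consider the residual loss given by
$$\ell_t(r)=\tfrac12\rho_{1/4}(r)+\gamma\sum_{j\in S}\rho_{\theta_j}(r+j\Delta)-\gamma^2tr.$$
It is convex and piecewise linear. Since $\gamma^2t\le\gamma$, its slopes lie in $[-\frac58-\gamma,\frac58]$, so it is 1-Lipschitz. Under a distribution function $F$, its expectation has slope
$$\tfrac12\big(F(p)-\tfrac14\big)+\gamma\sum_{j\in S}\big(F(p+j\Delta)-\theta_j\big)-\gamma^2t.\tag{9}$$
Fix any $\epsilon$-Bayes rule for each of these losses. We show that the sum of their excess risks is large.

*The true risk.* Under $D_S$, conditionally on $z$, the slope (9) on $(0,\Delta)$ equals
$$\gamma^2(N-t)-\chi/16.$$
Note that $|\gamma^2(N-t)|\le\gamma$. By monotonicity of $F$, the slope is at most $-\frac18+\gamma$ for $p<0$, and at least $\frac18-\gamma$ for $p>\Delta$. Clipping a decision to $[0,\Delta]$ therefore cannot increase its risk.

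Let $p_t$ be the clipped decision. We compare it with the constant $c_t=\Delta\mathbf 1\{|S|/2<t\}$, which is an admissible linear predictor. The sum of the $d$ excess risks is at least
$$\sum_tE\Big[\big(\gamma^2(N-t)-\chi/16\big)(p_t-c_t)\Big].\tag{10}$$

*The decisions.* For $F=F_z$, the slope (9) on $(0,\Delta)$ is $\gamma^2(N-t)$. The best decision in $[0,\Delta]$ would then be $p_t^*=\Delta\mathbf 1\{N<t\}$. Replacing $F_z$ by $F_\mu$ changes the integral of (9) over any subinterval of $(0,\Delta)$ by at most
$$\delta=\tfrac12\delta_0+\gamma\sum_{j\in S}\delta_j,\qquad\text{where }E\delta\le2\lambda.$$
The point $p_t$ lies between $p_t^*$ and the unclipped decision. By convexity, $f_\mu(p_t)\le f_\mu(p_t^*)+\epsilon$. Hence
$$\gamma^2|N-t|\,|p_t-p_t^*|\le\epsilon+\delta.$$
The offsets are distinct half-integers, so $\sum_t1/|N-t|=O(\ln d)$. By the choice of $d$,
$$\sum_tE|p_t-p_t^*|=O\big(\epsilon d^2\ln^2(1/\epsilon)\big)=o(\Delta).$$
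The slopes in (10) have magnitude at most 1. We may therefore replace $p_t$ by $p_t^*$ there, at a cost of $o(\Delta)$.

*The term without parity.* The difference $p_t^*-c_t$ vanishes unless $t$ lies between $N$ and $|S|/2$. Let $H=\big|N-|S|/2\big|$, so that $EH^2\le d/4$. Then
$$\Big|\sum_tE\big[\gamma^2(N-t)(p_t^*-c_t)\big]\Big|\le\gamma^2\Delta\,E[H(H+1)]=O(\Delta/d).$$

*The parity term.* Counting the offsets above $N$ gives
$$\sum_tp_t^*=\Delta\big(d-\lfloor N/2\rfloor\big)=\Delta\Big(d-\frac N2+\frac{1-\chi}4\Big).$$
Since $|S|\ge2$, we have $E\chi=E[\chi N]=0$. It follows that
$$-\frac1{16}\sum_tE\big[\chi(p_t^*-c_t)\big]=\frac\Delta{64}.$$

Thus (10) is at least $\Delta/64-o(\Delta)$. One of the $d$ losses has excess risk at least $\Delta/(100d)$. This is of order $d^{-2}$ and exceeds $\epsilon$, a contradiction. □

### 5.4. Proof of Theorem 5.1

(a) Convert the parity examples into pairs $(X,Y)$ as in Section 5.1, and run the learner. Estimate $\mathrm{err}(\mu)$ to within $\lambda/3$, with probability at least $0.99$. By Hoeffding's inequality, $O(\lambda^{-2}\ln d)$ evaluations of the forecaster at random points $z$ suffice. No knowledge of $S$ is needed.

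Answer "null" if the estimate is below $3\lambda/2$. By Lemmas 5.1 and 5.2, the answer is correct with probability at least $2/3-0.01-(d+1)2^{-d}$ in either case. The advantage exceeds $1/4$.

(b) For any query $q$,
$$E_{D_S}q-E_{D_0}q=\tfrac18E\big[\chi\cdot\big(q(X,\Delta)-q(X,0)\big)\big].$$
This is the Fourier coefficient at $S$ of a function of $z$ bounded by 1. By Parseval's identity, its magnitude exceeds $2^{-d/3}$ for at most $2^{2d/3}$ sets $S$.

Suppose the learner makes fewer than $2^{d/3}/10$ queries. Answer each one by its expectation under $D_0$. For any setting of the learner's random bits, all these answers are also valid under $D_S$ for at least nine tenths of the sets $S$. By Lemma 5.1, the output has $\mathrm{err}(\mu)\le\lambda$ with probability at least $2/3$.

Now let $S$ be random, and let the oracle for $D_S$ return the null value whenever that value is valid. By Lemma 5.2, the learner fails with probability at least $2/3-1/10-o(1)>1/3$. It then fails with probability above $1/3$ for some fixed $S$, a contradiction. □

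If parity with noise has no polynomial time algorithm, part (a) rules out polynomial time omniprediction. If it requires time $2^{d^{1-o(1)}}$, part (a) matches Theorem 4.2 in the exponent of $\epsilon$. The hard distributions use only $d+2$ output values. Under the same assumption, the cost for many classes at inverse polynomial accuracy is therefore nearly exponential in their number, even for convex losses and scalar decisions.

## 6. Conclusion

We studied the cost of choosing the loss after training in linear prediction with real outputs. Each loss alone is solved by SGD in $O(\epsilon^{-2})$ steps, and polynomially many examples suffice for all losses together. A single predictive distribution for all of them can be found in time $\exp(\epsilon^{-1/3+o(1)})$. The exponent $1/3$ cannot be lowered by statistical query algorithms, or by any algorithm if parity with noise is nearly exponentially hard.

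Three questions remain open. First, the algorithm of Theorem 4.2 uses exponentially many examples, and we do not know whether its running time is attainable with polynomially many. Second, our upper bound uses the smoothed decision (2), and we have not proved it for exact Bayes decisions. Third, convexity in $y$ is used only in Step 2 of Lemma 4.2. Without it, the interpolation error is $O(B/k)$ and the same proof gives the exponent $1/2$, so the true exponent for that larger class lies between $1/3$ and $1/2$.
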